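# Cyclic Seesaw Process with Many Blocks: Generic Convergence Conditions for Nondifferentiable Losses on Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Spall's seesaw theorem asserts that inexact alternating minimization of a continuous loss reaches the optimal value when every blockwise minimizer is global. With more than two blocks the assertion can fail, even for a polynomial on a box. We prove it for any number of blocks and almost every polynomial perturbation of a loss from a broad nondifferentiable class. The feasible set is a product of compact sets, and the loss is a Lipschitz, blockwise semiconcave term plus bounded, lower semicontinuous separable terms. Unique block minimizers, proximal terms, and monotone steps are not required. If the sets and separable terms are convex, the coupling term may instead have a 1/2-Hölder gradient. If it has a Lipschitz gradient, then for almost every perturbation monotone sequences converge in any order that visits each block infinitely often. The exponents 1/2 and 1 are the smallest that work for all numbers of blocks: below them, failure can persist under all small smooth perturbations. A linear example shows that the product assumption cannot simply be dropped, even for two blocks.

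**Keywords** Cyclic optimization · Block coordinate optimization · Nondifferentiable · Semiconcavity · Generic convergence · Nuisance parameters

## 1 Introduction

The seesaw process minimizes a loss by improving one subvector of the parameters at a time. It is attractive when a good solver already exists for each subvector, so it is useful to have convergence results that leave the subproblems in their original form.

Spall [1, Theorem 3.1] gives such a result for two subvectors. The loss is only assumed continuous, the subproblem errors need only tend to zero, and the main condition is that every nonoptimal point can be improved in some subvector. An extension to $M$ subvectors is stated in [1, Corollary 3.2]. As we show, that extension is false, and the two-block statement needs a restriction on the feasible set.

This paper establishes a many-block theorem on product sets, valid outside a null set of perturbations of the loss. It permits nondifferentiable coupling between blocks, of the kind produced by minimizing over nuisance parameters. We also determine how much Hölder regularity of the gradient such a theorem requires when the number of blocks is unrestricted. The answer depends on the order of the updates: the exponent is $1/2$ for cyclic order and $1$ for arbitrary order.

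## 2 Background and Related Literature

Powell [2] showed that exact cyclic minimization in three variables can approach a loop of nonstationary points. The standard positive results exclude this through assumptions on the subproblems. Grippo and Sciandrone [3] treat smooth losses with two blocks, with strict quasiconvexity in $M-2$ blocks, or with pseudoconvexity. Tseng [4], the closest result for nondifferentiable losses, assumes unique minimizers in $M-2$ blocks, or pseudoconvexity or quasiconvexity conditions. Extensions cover surrogate functions [5] and nonconvex constraint sets [6]. Another line of work adds proximal terms, combined with a Kurdyka–Łojasiewicz inequality [7, 8] or with continuity assumptions on coupled constraints [9].

Powell's best-known example is destroyed by small perturbations (see [10, Sect. 3.1]). Perturbation does not, however, restore the classical uniqueness assumption, since ties between block minimizers can persist (Sect. 5.3). Related generic results concern critical points of semialgebraic problems [11] and continuous-time best responses in finite potential games [12].

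Our notion of "almost every" is that of prevalence [13], and the use of coverings with polynomial perturbations follows [14]. The volume estimates draw on Minty's treatment of monotone sets [15] and on polar-volume arguments from convex approximation [16]. The counterexamples combine Powell's loop with ideas behind Whitney's function [17] and the blenders of Bonatti and Díaz [18].

We now fix notation. Let $M\ge2$ and $\Theta=\Theta_1\times\cdots\times\Theta_M$, where $\Theta_i\subset\mathbb R^{p_i}$ is nonempty and compact, and put $p=\sum_ip_i$. Consider

$$L(\theta)=f(\theta)+\sum_{i=1}^M r_i(\theta^{(i)}),$$

where $f$ is continuous and each $r_i:\Theta_i\to\mathbb R$ is bounded and lower semicontinuous. Let $\mathcal P$ be the space of polynomials on $\mathbb R^p$ of degree at most $4p+3$, with Lebesgue measure, and put $L_P=L+P$.

Write $(x,\theta^{(-i)})$ for $\theta$ with its $i$th subvector replaced by $x$. The $i$th *gap* of $L_P$ is

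$$G_i(\theta)=L_P(\theta)-\min_{x\in\Theta_i}L_P(x,\theta^{(-i)}).$$

A *blockwise minimizer* is a point at which all gaps vanish. The main condition of [1] reads:

**(H)** Every blockwise minimizer is a global minimizer.

## 3 Algorithm and Convergence Analysis

### 3.1 Seesaw Algorithm

Fix $0<\gamma\le1$ and nonnegative numbers $\alpha_t\to0$.

**Step 0:** Take any $\theta_0\in\Theta$ and put $t=0$.

**Step 1:** For the scheduled block $i_t$, find $\theta_{t+1}\in\Theta$ that agrees with $\theta_t$ outside that block and satisfies

$$G_{i_t}(\theta_{t+1})\le(1-\gamma)G_{i_t}(\theta_t)+\alpha_t. \tag{1}$$

**Step 2:** Increase $t$ by one and return to Step 1.

We call $(\theta_t)$ a *seesaw sequence*. It is *cyclic* if $(i_t)$ repeats a fixed permutation of the blocks. The cases $\gamma=1$ and $\alpha_t=0$ are the accuracy conditions of Theorems 3.1 and 3.2 of [1], respectively. We impose them on every block, as the proofs there require. From (1),

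$$L_P(\theta_{t+1})\le L_P(\theta_t)-\gamma G_{i_t}(\theta_t)+\alpha_t. \tag{2}$$

### 3.2 Convergence Analysis

We use three alternative conditions.

**(A)** For some $K_0$, the function $f$ is $K_0$-Lipschitz on $\Theta$ and *blockwise semiconcave*: for every $\theta\in\Theta$ and $i$ there is a vector $g$ with $|g|\le K_0$ and

$$f(x,\theta^{(-i)})\le f(\theta)+g\cdot(x-\theta^{(i)})+K_0|x-\theta^{(i)}|^2\qquad(x\in\Theta_i).$$

**(B)** The sets $\Theta_i$ and functions $r_i$ are convex, and $f$ has a $1/2$-Hölder gradient on a neighborhood of $\Theta$.

**(C)** The function $f$ has a Lipschitz gradient on a neighborhood of the convex hull of $\Theta$.

Condition (A) does not require differentiability. It covers finite concave functions on $\mathbb R^p$, squared distances to nonempty closed sets, pointwise minima of uniformly $C^2$ families, and sums of these.

**Theorem 3.1** *Suppose that (A) or (B) holds. For almost every $P\in\mathcal P$, the loss $L_P$ has a unique global minimizer $\theta^*$, and every cyclic seesaw sequence for $L_P$ has a cluster point $\bar\theta$ such that*

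$$\bar\theta\text{ is a blockwise minimizer and }L_P(\bar\theta)=\limsup_{t\to\infty}L_P(\theta_t). \tag{3}$$

*If $L_P$ also satisfies (H), then*

$$L_P(\theta_t)\to\min_\Theta L_P\qquad\text{and}\qquad\theta_t\to\theta^*. \tag{4}$$

*Remark 3.1* The null set does not depend on the starting point, the errors, $\gamma$, or the resolution of ties. The errors need not be summable, and a step may increase the loss.

*Remark 3.2* For $M=2$, the proof gives (3) for every continuous $f$ and every $P$, including $P=0$. Under (H) it gives the first limit in (4), and also the second if the minimizer is unique. Thus Theorems 3.1 and 3.2 of [1] hold on product sets without convexity or monotonicity.

The proof shows that a failing sequence produces a finite set of points satisfying too many optimality conditions. We need four lemmas.

**Lemma 3.1** *Each $G_i$ is lower semicontinuous. Suppose that $z_n\to z$ in $\Theta$ and that, for each $i$, there are points $w_n\in\Theta$ with $w_n^{(i)}=z_n^{(i)}$ and $G_i(w_n)\to0$. Then $L_P(z_n)\to L_P(z)$, and for each $i$ there is $w\in\Theta$ with $w^{(i)}=z^{(i)}$ and $G_i(w)=0$.*

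*Proof* By uniform continuity of $f+P$, the function $G_i(\theta)-r_i(\theta^{(i)})$ is continuous. This gives the first assertion. Along any subsequence with $w_n\to w$, we obtain $G_i(w)=0$, and then $r_i(w_n^{(i)})\to r_i(w^{(i)})$. By compactness, $r_i(z_n^{(i)})\to r_i(z^{(i)})$ along the whole sequence. □

The next estimate is what allows nondifferentiable coupling.

**Lemma 3.2** *Consider finitely many disjoint cubes $Q\subset\mathbb R^d$ of side $\delta$, and compact convex sets $S_Q$ in a ball of radius $R$. Suppose that*

$$(s-s')\cdot(x-x')\ge-\kappa\delta \tag{5}$$

*whenever $x\in Q$, $x'\in Q'$, $s\in S_Q$, and $s'\in S_{Q'}$, including when $Q=Q'$. Then $\sum_Q\operatorname{vol}(S_Q)^2\le C_d(\kappa R)^d$.*

*Proof* Discard the sets of volume zero. John's theorem [19] states that a convex body in $\mathbb R^d$ contains an ellipsoid whose concentric dilation by $d$ contains the body. Hence there are ellipsoids $E_Q$ centered at zero and points $a_Q$ with

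$$a_Q+2E_Q\subset S_Q,\qquad \operatorname{vol}(S_Q)\le(2d)^d\operatorname{vol}(E_Q).$$

Let $n(s)$ be the number of sets $S_Q$ containing $s$. Fix $Q$, $x\in Q$, and $s\in a_Q+E_Q$, so that $s+E_Q\subset S_Q$. If $s\in S_{Q'}$, then (5) gives $e\cdot(x'-x)\le\kappa\delta$ for all $e\in E_Q$ and $x'\in Q'$. Thus $Q'-x$ lies in $\kappa\delta$ times the polar ellipsoid of $E_Q$.

That polar has volume $\omega_d^2/\operatorname{vol}(E_Q)$, where $\omega_d$ is the volume of the unit ball. Comparing volumes gives $\operatorname{vol}(E_Q)\le\kappa^d\omega_d^2/n(s)$. Integrating over $s\in a_Q+E_Q$ and summing,

$$\sum_Q\operatorname{vol}(E_Q)^2\le\kappa^d\omega_d^2\sum_Q\int_{S_Q}\frac{ds}{n(s)}\le\kappa^d\omega_d^3R^d.\qquad\square$$

In the next two lemmas, put $m=2$ under (A) or (B), and $m=1$ under (C). Fix a ball $U\subset\mathcal P$. Constants may depend on $U$, but not on $P\in U$ or on the mesh $\delta\in(0,1]$.

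Tile each $\mathbb R^{p_i}$ by half-open cubes of side $\delta$, and keep the $O(\delta^{-p_i})$ cubes that meet $\Theta_i$. Choose $x_Q\in Q\cap\Theta_i$ in each. Let $\theta^\circ\in\Theta$ be obtained from $\theta$ by replacing every subvector by the chosen point of its cube.

**Lemma 3.3** *For each $i$ there are Borel sets $S_Q\subset\mathbb R^{p_i}$ and vectors $c_i(\theta^\circ)$, all independent of $P$, such that $\sum_Q\operatorname{vol}(S_Q)^m\le C$ and*

$$\nabla_iP(\theta^\circ)\in c_i(\theta^\circ)-S_Q$$

*whenever $P\in U$, $G_i(\theta)=0$, and $\theta^{(i)}\in Q$.*

*Proof* Let $G_i(\theta)=0$ and $x_0=\theta^{(i)}\in Q$. Under (A), fix a vector $g$ for $\theta^\circ$ as in that condition. Otherwise take $g=\nabla_if(\theta^\circ)$. Put $y^\circ=g+\nabla_iP(\theta^\circ)$. For sufficiently large constants $K\ge1$ and $C_0$, we verify inequalities of the form

$$r_i(x)\ge r_i(x_0)-y\cdot(x-x_0)-K|x-x_0|^2-\eta\qquad(x\in\Theta_i). \tag{6}$$

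Under (A), optimality and Lipschitz continuity give

$$\begin{aligned}r_i(x)-r_i(x_0)&\ge(f+P)(\theta^\circ)-(f+P)(x,\theta^{\circ(-i)})-C\delta\\&\ge-y^\circ\cdot(x-x_Q)-K|x-x_Q|^2-C\delta.\end{aligned}$$

Replacing $x_Q$ by $x_0$ costs $O(\delta)$, so (6) holds with $y=y^\circ$ and $\eta=C_0\delta$.

Under (B), first-order optimality gives $r_i(x)\ge r_i(x_0)-\nabla_i(f+P)(\theta)\cdot(x-x_0)$. This gradient is within $C\sqrt\delta$ of $y^\circ$, and $C\sqrt\delta\,|x-x_0|\le K|x-x_0|^2+C^2\delta$. Again (6) holds with $y=y^\circ$ and $\eta=C_0\delta$.

Under (C), Taylor's inequality gives (6) with $y=\nabla_i(f+P)(\theta)$ and $\eta=0$. Here $|y-y^\circ|\le C_0\delta$.

In every case $|y|\le C_0$. Let $Y_Q(\eta)$ be the set of all $y$ with $|y|\le C_0$ that satisfy (6) for some $x_0\in Q\cap\Theta_i$. Adding two instances of (6) yields

$$\big[(3Kx_0-y)-(3Kx_0'-y')\big]\cdot(x_0-x_0')\ge K|x_0-x_0'|^2-2\eta. \tag{7}$$

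Under (A) or (B), let $S_Q$ be the closed convex hull of $3Kx_Q-Y_Q(C_0\delta)$. Moving points within their cubes changes the left side of (7) by $O(\delta)$. This gives (5) with a fixed $\kappa$, and (5) passes to closed convex hulls. Lemma 3.2 now gives the volume bound.

Under (C), let $S_Q$ be the closed $C_0\delta$-neighborhood of $3Kx_Q-Y_Q(0)$. If $S_Q$ meets $S_{Q'}$, then (7) shows that $Q$ and $Q'$ are $O(\delta)$ apart. The sets therefore have bounded overlap within a fixed ball, which gives the volume bound.

In all cases take $c_i(\theta^\circ)=3Kx_Q-g$. □

Call $x\in\Theta_i$ a *response* if $G_i(w)=0$ for some $w\in\Theta$ with $w^{(i)}=x$. A *configuration* is a finite set $Z\subset\Theta$ on which $L_P$ is constant and all of whose subvectors are responses. Its *entries* are the distinct pairs $(i,z^{(i)})$ with $z\in Z$. A point $z\in Z$ *certifies* the entry $(i,z^{(i)})$ if $G_i(z)=0$. Let $d_m(Z)$ be the sum of $p_i$ over the entries $(i,x)$ certified by fewer than $m$ points of $Z$.

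**Lemma 3.4** *For almost every $P\in\mathcal P$, every configuration with at most $2p+2$ points satisfies*

$$|Z|\le1+d_m(Z). \tag{8}$$

*Proof* Consider violations $Z=\{z_1,\dots,z_N\}$. By taking a countable union, we may fix the ball $U$, the number $N$, a lower bound $\varepsilon>0$ on the mutual distances, and the pattern of equal subvectors. We may also fix which entries have at least $m$ certificates, together with $m$ certifying indices for each. Then $d=d_m(Z)$ is fixed, and $N-1-d\ge1$.

Assign a cube to each entry. This determines $z_1^\circ,\dots,z_N^\circ$. For small $\delta$, only assignments in which these points are $\varepsilon/2$-separated can occur. The linear map

$$P\longmapsto\big(P(z_l^\circ),\nabla P(z_l^\circ)\big)_{l=1}^N \tag{9}$$

is onto. Indeed, let $\pi_l$ be a product of $N-1$ affine functions that equals one at $z_l^\circ$ and zero at the other points. An affine function times $\pi_l^2$ has degree at most $2N-1\le4p+3$. It can have any value and gradient at $z_l^\circ$, and has zero value and gradient at the other points.

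By compactness, the surjectivity is uniform over the assignments. Hence the polynomials in $U$ that (9) sends into a given Borel set have measure at most $C$ times the volume of that set within a fixed box. Here $C$ may depend on $\varepsilon$.

Two restrictions apply to the image of a violating $P$. First, by Lemma 3.3, each selected certificate confines one vector $\nabla_iP(z_l^\circ)$ to a set of volume $\operatorname{vol}(S_Q)$. Different certificates concern different pairs $(l,i)$.

Second, if $x,x'\in\Theta_i$ are responses, possibly for different polynomials in $U$, their optimality gives $|r_i(x)-r_i(x')|\le C|x-x'|$. The cubes therefore determine $L(z_l)$ to within $O(\delta)$. Since $L_P$ is constant on $Z$, each of the $N-1$ differences $P(z_l^\circ)-P(z_1^\circ)$ lies in a prescribed interval of length $O(\delta)$.

One assignment thus accounts for outer measure at most $C\delta^{N-1}\prod\operatorname{vol}(S_Q)^m$, the product being over entries with at least $m$ certificates. Now sum over assignments. Each such entry contributes a bounded factor by Lemma 3.3, and each other entry contributes $O(\delta^{-p_i})$. The total is $O(\delta^{N-1-d})$, which tends to zero with $\delta$. □

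*Proof of Theorem 3.1* The finite concave function $P\mapsto\min L_P$ is differentiable almost everywhere. Evaluation at any minimizer is a supergradient, so the minimizer is unique at each point of differentiability. Fix such a $P$ for which Lemma 3.4 also holds, with $m=2$.

Let $\ell=\limsup L_P(\theta_t)$. Choose $t_n\to\infty$ in one residue class modulo $M$ with $L_P(\theta_{t_n})\to\ell$. By a diagonal argument, assume that $\theta_{t_n-j}\to y_j$ for every $j\ge0$. Inequality (2) gives $L_P(\theta_{t_n-j})\ge L_P(\theta_{t_n})-o(1)$, so these values also tend to $\ell$. By (2) and (1), the gaps before and after step $t_n-j$ tend to zero for each $j\ge1$.

Every block is updated once in any $M$ consecutive steps. Lemma 3.1 therefore shows that $L_P(y_j)=\ell$ and that all subvectors of $y_j$ are responses. Moreover, $y_j$ and $y_{j+1}$ agree outside a block $b_j$, where $(b_j)$ is cyclic, and

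$$G_{b_j}(y_j)=G_{b_j}(y_{j+1})=0.$$

If $M=2$, then $y_1$ is a blockwise minimizer, without any use of Lemma 3.4.

In general, suppose that no $y_j$ is a blockwise minimizer. The points $y_{j+1},\dots,y_{j+M}$ share their entry in block $b_j$, and both $y_{j+1}$ and $y_{j+M}$ certify it. These two points are distinct. Otherwise, since each other block is updated exactly once between them, none of those updates would move, and $y_{j+1}$ would be optimal in every block.

Consequently, an entry of $Z_k=\{y_0,\dots,y_k\}$ has two certificates unless it is an entry of $y_0$ or $y_k$. Thus $d_2(Z_k)\le2p$, and (8) excludes $|Z_k|=2p+2$. Since $|Z_k|$ grows by at most one at a time, the sequence $(y_j)$ contains at most $2p+1$ distinct points.

Let $Z$ consist of those that occur infinitely often. A tail of the sequence lies in $Z$, so every entry of $Z$ has two distinct certificates in $Z$. Hence $d_2(Z)=0$ and $|Z|\ge2$, contradicting (8). This proves (3).

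Under (H), we obtain $\ell=\min L_P$. Lower semicontinuity then makes every cluster point a global minimizer, and (4) follows. □

Cyclic order was used to obtain two certificates for each entry. Under (C) one certificate is enough, and the waiting times between updates may be unbounded.

**Theorem 3.2** *Suppose that (C) holds. For almost every $P\in\mathcal P$, every seesaw sequence for $L_P$ that updates each block infinitely often and has convergent loss values converges to a single blockwise minimizer. If $L_P$ satisfies (H), the limit is a global minimizer.*

*Remark 3.3* By (2), the loss values converge if the steps are monotone, as in [1], or if $\sum_t\alpha_t<\infty$.

*Proof* Fix $P$ as in Lemma 3.4, with $m=1$. By (2) and (1), the gaps before and after step $t$ tend to zero. Apply Lemma 3.1 using the most recent update of each block. It shows that every finite set of cluster points is a configuration.

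Let $w,z$ be cluster points that agree outside a set $I$ of blocks. A *witness* for $(w,I,z)$ is a set $Z$ of at most $p+1$ cluster points, containing $w$ and $z$, such that:

- every uncertified entry of $Z$ is an entry of $w$;
- $(i,z^{(i)})$ is certified in $Z$ for all $i\in I$.

The union of witnesses for $(w,I,y)$ and $(y,I',z)$ is a witness for $(w,I\cup I',z)$. Indeed, it has both listed properties, has at most $2p+2$ points, and has $d_1\le p$. By (8), it has at most $p+1$ points.

Consider segments of the sequence whose starting times tend to infinity, whose endpoints tend to $w$ and $z$, and which update exactly the blocks in $I$. We claim that $(w,I,z)$ has a witness. For segments with no step or one step, take $\{w,z\}$. We proceed by induction on $|I|$, passing to subsequences so that the finitely many endpoints used converge and the block sets used are constant.

Working backward from the end, cut each segment into *rounds*, that is, shortest segments that update all of $I$. The initial remainder uses a proper subset of $I$. Each round consists of one step followed by a segment using a proper subset. By induction and the union property, the limiting endpoints of each round have a witness. If the number of rounds is bounded along a subsequence, taking unions proves the claim.

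Otherwise, let $y_0,\dots,y_{p+1}=z$ be the limiting endpoints of the last $p+1$ rounds. They lie in a single witness, so $y_a=y_b$ for some $a<b$. Let $Z$ be the union of the witnesses from $y_a$ to $z$. Its uncertified entries belong to $y_a=y_b$, and the round ending at $y_b$ certifies those in $I$. The remaining ones lie outside $I$ and are entries of $w$. By (8), $Z\cup\{w\}$ is a witness. This proves the claim.

For any cluster point $z$, we can take $I=\{1,\dots,M\}$ and segments with unboundedly many rounds. The set $Z$ just constructed then has $d_1(Z)=0$. By (8), $Z=\{z\}$, so $z$ is a blockwise minimizer. Two distinct cluster points would now form a configuration with $d_1=0$, again contradicting (8). □

Condition (H) may also be placed on the unperturbed loss.

**Corollary 3.1** *Suppose that (A) or (B) holds and that $L$ satisfies (H). Given $\eta>0$, for almost every sufficiently small $P\in\mathcal P$, all cyclic seesaw sequences for $L_P$ satisfy $\limsup L(\theta_t)\le\min L+\eta$.*

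*Proof* Otherwise, (3) gives $P_n\to0$ and blockwise minimizers $z_n$ of $L_{P_n}$ with $L(z_n)\ge\min L+\eta/2$. The gaps of $L$ at $z_n$ are at most $2\max_\Theta|P_n|$. By Lemma 3.1, a cluster point of $(z_n)$ is a nonoptimal blockwise minimizer of $L$, contrary to (H). □

### 3.3 Comments on the Smoothness Conditions

Neither Hölder exponent can be lowered in a theorem that covers all $M$, even if the perturbations range over all $C^2$ functions. Write $\|P\|_{C^2}$ for the maximum over $\Theta$ of $|P|$, $|\nabla P|$, and the operator norm of $\nabla^2P$.

**Theorem 3.3** *Let $0<\beta<1/2$. There are a box $\Theta$ divided into scalar blocks, a function $f$ with $\beta$-Hölder gradient, and $\delta>0$ with the following property. Whenever $\|P\|_{C^2}\le\delta$, the loss $f+P$ satisfies (H), has minimum below $-6$, and admits:*

1. *a periodic cyclic sequence of exact block minimizations with constant loss $1$;*
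2. *a cyclic seesaw sequence with $\gamma=1$ that strictly lowers the loss whenever it moves, and whose loss tends to $1$.*

*For every $0<\beta<1$, the same holds with cyclic order replaced by a periodic order that visits three blocks twice per period and the others once.*

The proof occupies Sects. 5.2 and 5.3.

## 4 Example in Identification with Nuisance Parameters

Spall [1, Sect. 6] asks whether the theory can accommodate an additional vector that is optimized in every subiteration, as in Audet et al. [20]. Condition (A) is suited to this question.

Let $F(\theta,b)$ be continuous on $\Theta\times\mathcal B$, with $\mathcal B$ compact. For example, $F$ may be a negative log-likelihood with nuisance vector $b$. Put

$$\widetilde L_P(\theta,b)=F(\theta,b)+\sum_ir_i(\theta^{(i)})+P(\theta).$$

In cyclic order, minimize $\widetilde L_P$ over $(\theta^{(i_t)},b)$ to within $\alpha_t\to0$.

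**Corollary 4.1** *Suppose that $F(\cdot,b)$ satisfies (A) with a constant independent of $b$. For almost every $P\in\mathcal P$, the following holds: if every nonoptimal pair $(\theta,b)$ can be improved by changing some $(\theta^{(i)},b)$, then the loss values of this process tend to $\min\widetilde L_P$. For $M=2$, this holds for every $P$ and every continuous $F$.*

*Proof* Put $f(\theta)=\min_bF(\theta,b)$. This function inherits continuity and the Lipschitz bound, and a minimizing $b$ supplies the upper estimate in (A). The sequence $(\theta_t)$ satisfies (1) with $\gamma=1$, and

$$0\le\widetilde L_P(\theta_{t+1},b_{t+1})-L_P(\theta_{t+1})\le\alpha_t.$$

The improvement assumption implies (H) for $L_P$. Apply Theorem 3.1 or Remark 3.2. □

Even when $F$ is smooth, $f$ can be nondifferentiable where the optimal nuisance vector is not unique.

## 5 Analysis of Counterexamples

### 5.1 Overview

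Section 5.2 constructs functions that cancel any small smooth perturbation at a suitable point. Section 5.3 uses them to preserve a loop of ties, proving Theorem 3.3. Section 5.4 concerns the product assumption.

### 5.2 Functions That Cancel Perturbations

**Lemma 5.1** *Let $J\subset\{1,\dots,6\}$ have $m\ge1$ elements, and let $0<\beta<1/m$. For large $n$ there are functions $W_1,\dots,W_6$ on $\mathbb R^n$ with $\beta$-Hölder gradients, and $\delta_0\in(0,1/100]$, with the following property. If $\|T_l\|_{C^2}\le\delta_0$ on $[-1,1]^n$ for $l=1,\dots,6$, then there is a point $u^*$ with $|u^*|\le1/3$ and $\sum_ju_j^*=0$ such that*

$$(W_l+T_l)(u^*)=0\quad(1\le l\le6),\qquad\nabla(W_l+T_l)(u^*)=0\quad(l\in J).$$

*Proof* Choose $n$ with $m\beta(n+1)+6<n-7$. For small $\varepsilon<1/4$, a *digit* $d$ consists of:

- for each $l\in J$, a vector $g_l$ from an $(\varepsilon^\beta/2)$-net of the unit ball of $\mathbb R^n$, and an integer $a_l$ with $|a_l|\le2\varepsilon^{-1-\beta}$;
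- for each $l\in\{1,\dots,6\}\setminus J$, a number $b_l$ from an $(\varepsilon/200)$-net of $[-1/100,1/100]$.

The nets can be chosen so that there are $O(\varepsilon^{-m\beta(n+1)-6})$ digits.

Assign to each digit a vector $e_d$ with $|e_d|\le1/4$, coordinate sum zero, and $l$th coordinate $b_l$ for $l\in\{1,\dots,6\}\setminus J$. The admissible vectors contain an $(n-7)$-dimensional ball of radius $1/8$. Fewer than $(24\varepsilon)^{-(n-7)}$ balls of radius $3\varepsilon$ cannot cover it. For small $\varepsilon$, we can therefore choose the $e_d$ successively to be $3\varepsilon$-separated. Fix such an $\varepsilon$ and put $\delta_0=\varepsilon/200$.

For a word $w$ of $k$ digits, define centers by $u_\varnothing=0$ and $u_{wd}=u_w+\varepsilon^ke_d$. The ball $B(u_{wd},\varepsilon^{k+1})$ lies in $B(u_w,\varepsilon^k/2)$. By induction, the balls $B(u_w,\varepsilon^k)$ with $|w|=k$ are disjoint.

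Let $\chi$ be smooth, supported in $B(0,1)$, and equal to one on $B(0,1/2)$. For $l\notin J$, let $W_l(u)$ be the $l$th coordinate of $u$. For $l\in J$, put

$$W_l(u)=\sum_{k\ge0}\sum_{|w|=k}\sum_d\Big[\varepsilon^{(1+\beta)k}a_l(d)+\varepsilon^{\beta k}g_l(d)\cdot(u-u_{wd})\Big]\chi\Big(\frac{u-u_{wd}}{\varepsilon^{k+1}}\Big).$$

The $k$th layer has size $O(\varepsilon^{(1+\beta)k})$, gradient $O(\varepsilon^{\beta k})$, and Hessian $O(\varepsilon^{(\beta-1)k})$. The series converges in $C^1$. Its gradient is $\beta$-Hölder because

$$\sum_k\min\{\varepsilon^{\beta k},\varepsilon^{(\beta-1)k}\rho\}=O(\rho^\beta).$$

For $l\in J$, let $F_l^k$ be $T_l$ plus the layers with index below $k$. We construct nested words $w$ of length $k$ such that

$$\begin{gathered}|\nabla F_l^k(u_w)|\le\varepsilon^{\beta k},\qquad|F_l^k(u_w)|\le2\varepsilon^{(1+\beta)(k-1)}\qquad(l\in J),\\|(W_l+T_l)(u_w)|\le\varepsilon^k/100\qquad(l\notin J).\end{gathered} \tag{10}$$

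The empty word satisfies (10). Given $w$, choose a digit with

$$\begin{gathered}|\varepsilon^{-\beta k}\nabla F_l^k(u_w)+g_l|\le\varepsilon^\beta/2,\qquad|\varepsilon^{-(1+\beta)k}F_l^k(u_w)+a_l|\le1\qquad(l\in J),\\|\varepsilon^{-k}(W_l+T_l)(u_w)+b_l|\le\varepsilon/200\qquad(l\notin J).\end{gathered}$$

The function $F_l^k-T_l$ is affine on $B(u_w,\varepsilon^k/2)$. Hence the three quantities in (10) for the word $wd$ are at most

$$\tfrac12\varepsilon^{\beta(k+1)}+\delta_0\varepsilon^k,\qquad\tfrac54\varepsilon^{(1+\beta)k}+\delta_0\varepsilon^{2k},\qquad\tfrac1{200}\varepsilon^{k+1}+\delta_0\varepsilon^k,$$

respectively. These bounds give (10) at level $k+1$. The centers converge to a point $u^*$ with coordinate sum zero and $|u^*|\le1/(4(1-\varepsilon))\le1/3$. Passing to the limit in (10) completes the proof. □

### 5.3 A Loss with a Persistent Cycle

*Proof of Theorem 3.3* The variables are $x\in[-1,1]^3$, $s\in[0,1]$, and $u\in[-1,1]^n$. Start at $v_1=(-1,1,-1)$ and reverse the signs of $x_1,x_2,x_3,x_1,x_2,x_3$ in turn. This visits the six nonconstant sign vectors $v_1,\dots,v_6$ and returns to $v_1$.

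For the cyclic order $x_1,x_2,x_3,s,u_1,\dots,u_n$, take $J=\{1,4\}$. For the order that passes through $x_1,x_2,x_3$ twice before $s,u_1,\dots,u_n$, take $J=\{1\}$. In each case, $J$ indexes the vertices at which $u$ is updated, and Lemma 5.1 applies in the stated range of $\beta$.

Let $C_W$ be a common Hölder constant of the $\nabla W_l$. Define

$$B(x,u)=\sum_{l=1}^6W_l(u)\prod_{i=1}^3\frac{1+(v_l)_ix_i}{2}+(C_W+1)\Big|\sum_ju_j\Big|^{1+\beta},$$

and choose $\tau>0$ with $\tau n\le1/10$ and $\tau|B|\le1/10$ on the box. Put

$$\begin{aligned}H_0&=3-|x|^2-x_1x_2-x_2x_3-x_3x_1+\tau B(x,u),\\H_1&=|x|^2+\sum_{i<j}(x_i-x_j)^2-7+\tau|u|^2,\\f&=(1-s)H_0+sH_1+s(1-s).\end{aligned}$$

Let $\|P\|_{C^2}\le\delta=\tau\delta_0$. At the vertices of the $x$-cube, the loss $f+P$ is within $1/5$ of the following values.

| | $s=0$ | $s=1$ |
|---|---|---|
| $x=v_l$ | $1$ | $4$ |
| $x=\pm(1,1,1)$ | $-3$ | $-4$ |

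We first verify (H). The loss is strictly concave in $s$, so a blockwise minimizer has $s\in\{0,1\}$. If $s=0$, the loss is strictly concave in each $x_i$, so $x$ must be a vertex. The table then gives an improvement, either by reversing the minority sign or by setting $s=1$. For $s=1$, the loss is differentiable and strictly convex in $(x,u)$ on a box, so only its minimizer can be optimal in every coordinate. There is thus exactly one blockwise minimizer, and it is global. Its value is at most $-7+\delta$.

Now apply Lemma 5.1 to $T_l(u)=P(v_l,0,u)/\tau$. We have

$$(f+P)(v_l,0,u)=1+\tau\Big[(W_l+T_l)(u)+(C_W+1)\Big|\sum_ju_j\Big|^{1+\beta}\Big].$$

At $u^*$, all six values equal one. By concavity, each sign reversal is an exact block minimization. By concavity and the table, so is retaining $s=0$. For $l\in J$, changing one coordinate of $u^*$ by $h$, with $|h|\le2$, changes $W_l+T_l$ by at most $(C_W+\delta_0)|h|^{1+\beta}$. The last term in brackets outweighs this change, so retaining $u^*$ is also exact. This proves assertion 1.

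For assertion 2, number the successive values of the $x$-coordinates by $j=1,2,\dots$, beginning with the three initial ones. Replace the $j$th value $\pm1$ by $\pm(1-q^j)$, and keep $s=0$ and $u=u^*$.

Along an edge of the exact cycle, the loss has endpoint values one and second derivative at most $-1$. Moving inward by $\rho\le1$ therefore raises it by at least $\rho/2$. If $C\ge1$ is a Lipschitz constant of the loss, the step that replaces value $j$ lowers the loss by at least $q^j/2-5Cq^{j+1}$. This is positive for $0<q<1/(10C)$. The sequence approaches the exact cycle, so the gaps after its steps tend to zero by continuity. Take these gaps as $\alpha_t$. □

Deleting $u$ and the terms containing $\tau$ leaves a cubic polynomial in four variables. The same argument, with $P=0$, shows that it contradicts [1, Corollary 3.2]. Thus "almost every" cannot be replaced by "every" in Theorem 3.1.

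Every $C^2$-small perturbation of this cubic satisfies (H). It also has ties in each block, because the preferred endpoint switches as the other variables vary (with $s=0$ for the $x$-blocks). Theorem 3.1 gives convergence for almost all small polynomial perturbations, although the uniqueness assumption of [4] fails for all of them.

### 5.4 A Linear Loss with Coupled Constraints

Take two blocks, $x\in\mathbb R$ and $y\in\mathbb R^2$, the loss $x+y_1+y_2$, and the constraints

$$-1\le x\le y_1,\qquad y_1\ge0,\qquad y_1^2\le y_2\le1,\qquad y_1^2\le(1+x-y_1/2)\,y_2.$$

They imply $1+x-y_1/2\ge0$, so the last is a rotated second-order cone constraint. The feasible set is compact and convex.

For $x>0$ the unique optimal $y$ is $(x,x^2)$, and for $x\le0$ it is $(0,0)$. For $y=(a,a^2)$ with $a>0$, the optimal $x$ is $a/2$. For $y=(0,0)$, it is $-1$. Hence the only blockwise minimizer is the global minimizer $(-1,0,0)$.

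Nevertheless, exact alternation from $(1,1,1)$ halves $x$ in each cycle, strictly lowers the loss, and converges to the origin. The argument applies to every continuous loss that is strictly increasing in each coordinate, so it survives small smooth perturbations.

Thus [1, Theorem 3.1] does not hold for all compact convex sets. The shifted point in inequality (7) of that paper need not be feasible, a difficulty that does not arise on product sets.

## 6 Concluding Remarks

On products of compact sets, the seesaw theorem extends to any number of blocks for almost every polynomial perturbation under (A) or (B). This includes nondifferentiable profile losses. Under (C), it extends to monotone sequences in any order that visits every block infinitely often. The two Hölder thresholds differ because a failing cyclic process must certify each entry at two distinct points, whereas another order may do so at only one.

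Several questions remain. The counterexamples use more blocks as $\beta$ approaches the threshold, and we have not determined the best exponent for fixed $M$. We have not tried to minimize the degree $4p+3$, and the proofs give no rate of convergence. It would also be useful to know whether Theorem 3.2 holds under (A).
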